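# When Invariance and Body-Order Stop Paying: Exact Minimax Risk on $G^n$, Uniformly in $n$ and $K$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li determined the minimax rates of Sobolev regression on $\mathrm{SO}(3)^n$ under global invariance, body-order at most $K$, both, or neither. Their theorem requires smoothness $s>D_{\mathrm{eff}}/2$, and its constants depend on $n$ and $K$ in an unspecified way. We determine all four minimax risks up to a factor $1+o(1)$ that is uniform over $2\le K\le n$, for every $s>0$ and every compact connected Lie group $G$. The risk solves a scalar fixed-point equation, and kernel ridge regression attains it. We also give a closed-form rate, valid for every sample size $N$ and noise level, whose constants depend only on $G$ and $s$. These results locate the point at which each prior loses its value. The gain from invariance diverges exactly when $\log(N/\binom nK)/K^2\to+\infty$, and we compute its limit in the critical window. When $n$ is proportional to $\log N$, body-order truncation helps exactly when $K/n$ is below an explicit threshold.

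## 1 Introduction

An energy of $n$ rigid bodies is often independent of the reference frame, and often a sum of terms involving at most $K$ bodies. Li and Li [1] showed that on $\mathrm{SO}(3)^n$ these two priors lower the dimension $D_{\mathrm{eff}}$ in the rate $N^{-2s/(2s+D_{\mathrm{eff}})}$ by $3$ and by $3(n-K)$ respectively.

That statement concerns a fixed system and a growing sample. In a large system the exponents are small, and constants depending on $n$ and $K$ can outweigh them. The smoothness condition also becomes severe: comparing all four classes requires $s>3n/2$. We therefore ask: *what is the minimax risk as a joint function of $N$, $n$ and $K$, and when does each prior reduce it?*

The paper makes three contributions.

- **Exact risk.** One formula gives the risk of each class to relative error $o(1)$, uniformly in $n$ and $K$, for all $s>0$ (Theorem 1(a)). This also settles two questions left open in [1]: the extension to other compact connected Lie groups, and attainment by kernel ridge regression (KRR).
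- **Dimension-free rates and closed forms.** Theorem 1(b) tracks $n,K,N$, the radius and the noise level, including zero noise. Theorem 2 identifies an effective body-order and evaluates the exact risk in two regimes.
- **Thresholds for the two priors.** Corollary 3 gives the gain from invariance for all $N,n,K$, and a sharp threshold for truncation.

## 2 Related Work

**Invariance and interaction order.** The closest work is [1], whose model, classes and relative coordinates we adopt. Tahmasebi and Jegelka [2] quantify the gain from invariance for KRR on a fixed manifold, through the dimension and volume of the quotient. Bhattacharya et al. [3] study Euclidean interaction models of fixed order in growing dimension.

**Exact minimax risk.** Pinsker's theorem [4] and its regression form [5] use Gaussian least favorable priors. Dicker [6] treats isotropic Gaussian designs of proportional dimension. Lu et al. [7] obtain Pinsker's bound for inner-product kernels on high-dimensional spheres. Pathak et al. [8] characterize random-design risks over ellipsoids, up to a universal factor, by maximizing a Bayes risk over Gaussian priors. We use their variational principle, show that it is asymptotically exact here, and evaluate it.

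**Learning curves.** The self-consistent equation for a fixed Gaussian prior appears as an approximation in Sollich [9]. Rigorous equivalents under concentration assumptions are given in [10]. Our proof uses the leave-one-out resolvent method [11]. Its variance bound is an analogue of Yaskov's for random tensors [12], proved by Efron–Stein as in Lytova [13].

**Dimension-free approximation.** Kühn et al. [14] determine Sobolev approximation numbers on tori uniformly in the dimension. Krieg [15] attains such bounds from noiseless random samples by a multilevel scheme, which we borrow, and Novak [16] gives the matching lower bound. These works cover the noiseless, unstructured torus case of Theorem 1(b). Biau [17] uses constant leverage and rank deficiency for finite-sample bounds on Johnson graphs. Counting by Gibbs weights is classical [18].

None of these results counts invariant modes uniformly in the body-order $k$. The comparison in [1] loses a factor $k$ in the eigenvalue. Appendix B reduces the loss to $5$, and gives asymptotically sharp counts as $k\to\infty$.

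## 3 Theory

### 3.1 Setup

**Observation model and minimax risk.** Let $G$ be a compact connected Lie group of dimension $d\ge1$ with a bi-invariant metric. We observe $Y_i=f(X_i)+\xi_i$ for $i\le N$. The $X_i$ are Haar distributed on $G^n$, $\xi_i\sim\mathcal N(0,\sigma^2)$, and all are independent. With $\|\cdot\|$ the real $L^2$ norm for normalized Haar measure, put
$$\mathcal R_N(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

**Four function classes.** Let $\Delta\ge0$ be the Laplacian on $G^n$, and $\|f\|_{H^s}^2=\langle f,(I+\Delta)^sf\rangle$. Let $\mathcal W_S$ consist of the functions of $(g_i)_{i\in S}$ with mean zero in each of these variables. The class $\mathcal F_K$ is the $H^s$ ball of radius $R$ in $\bigoplus_{|S|\le K}\mathcal W_S$. Its subclass $\mathcal F_{K,\mathrm{inv}}$ also satisfies $f(hg_1,\dots,hg_n)=f(g_1,\dots,g_n)$ for all $h\in G$. Taking $K=n$ gives $\mathcal F_0$ and $\mathcal F_{\mathrm{inv}}$. For $\mathrm{SO}(3)$ with eigenvalues $\ell(\ell+1)$, these are the classes of [1].

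Throughout, $2\le K\le n$, $\mathcal F$ is one of the two classes below, and $\mathcal H$ is its closed span.

| Class | Levels | Dimension $D_k$ of level $k$ |
|---|---|---|
| $\mathcal F_K$ | $1\le k\le K$ | $dk$ |
| $\mathcal F_{K,\mathrm{inv}}$ | $2\le k\le K$ | $d(k-1)$ |

We write
$$B_k=\binom nk,\qquad L_k=\log\frac N{B_k},\qquad \alpha_k=\frac{2s}{2s+D_k}.$$

**The fixed point.** Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\Delta$ on $\mathcal H$, and $a_j=(1+\lambda_j)^s$. Pinsker's function is
$$P(v)=\max\Big\{\sum_j\frac{v\tau_j}{v+\tau_j}:\ \tau_j\ge0,\ \sum_ja_j\tau_j\le R^2\Big\}.$$
For $\sigma>0$, let $r_N$ be the unique positive solution (Lemma 11) of
$$r_N=P\Big(\frac{\sigma^2+r_N}{N}\Big).\tag{1}$$
In this equation the unrecovered part of the signal acts as extra noise.

**Estimator.** Call an operator $T\succeq0$ on $\mathcal H$ *admissible* if it commutes with right translations by $G^n$ and with permutations of the bodies, and $\operatorname{tr}((I+\Delta)^sT)\le R^2$. Its kernel $k_T$ defines the KRR estimator
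$$\hat f_T=k_T(\cdot,X)\big(k_T(X,X)+\sigma^2I\big)^{-1}Y .$$
This is the posterior mean under the prior $\mathcal N(0,T)$. Let $b(T)$ be its Bayes risk, and let $T^\circ$ maximize $b$ over admissible operators. The operator $T^\circ$ does not depend on the data.

### 3.2 Minimax risk of the four classes

**Theorem 1 (Minimax risk).** *Let $s>0$.*

*(a) For $R,\sigma>0$ there is $C=C(G,s,R,\sigma)$ such that, for all $N\ge3$ and $2\le K\le n$,*
$$(1-C\eta_N)\,r_N\le\mathcal R_N(\mathcal F)\le\sup_{f\in\mathcal F}\mathbb E\|\hat f_{T^\circ}-f\|^2\le(1+C\eta_N)\,r_N,$$
*where $\eta_N=(\log\log N/\log N)^{s/2}$.*

*(b) For all $N\ge1$, $2\le K\le n$, $R>0$ and $\sigma\ge0$, with constants depending only on $G$ and $s$,*
$$\mathcal R_N(\mathcal F)\asymp\max_k\frac{R^2}{k^s}\min\Big\{1,\ \Big(\frac{\sigma^2k^sB_k}{R^2N}\Big)^{\alpha_k}+\Big(\frac{B_k}N\Big)^{2s/D_k}\Big\},\tag{2}$$
*where $k$ ranges over the levels of $\mathcal F$.*

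*Proof sketch.* Right translations preserve both priors and act transitively. Every relevant kernel therefore has constant diagonal, which replaces the Sobolev embedding used in [1]. For (a), the Bayes risk obeys a self-consistent equation once the predictive variance at a fresh point concentrates. It concentrates for small $n$ because it is small, and for large $n$ because each body has little influence (Appendix E). Part (b) rests on an eigenvalue estimate that is uniform in $n$ and $K$ (Appendices B–D).

### 3.3 Closed forms

Define the **effective body-order** $K_*$ as the smallest $k\in\{2,\dots,K\}$ with $e^kB_k\ge N$, or $K$ if there is none. It is the same with and without invariance.

Let $\gamma_1\le\gamma_2\le\cdots$ be the nonzero Laplace eigenvalues of $G$, with multiplicity. Put $z=\operatorname{vol}(G)(4\pi)^{-d/2}$ and
$$\zeta(t)=\sum_je^{-t\gamma_j},\qquad \mathsf S(x)=\inf_{t>0}\{tx+\log\zeta(t)\},\qquad \mathsf E(h)=\min\{x\ge\gamma_1:\mathsf S(x)\ge h\}.$$
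These depend only on $G$.

**Theorem 2 (Closed forms).** *Fix $s,R,\sigma>0$.*

*(a) Uniformly in $N,n,K$,*
$$\mathcal R_N(\mathcal F)\asymp K_*^{-s}\min\{1,B_{K_*}/N\}^{\alpha_{K_*}} .$$

*(b) For fixed $n,K$ and $N\to\infty$, with $D=D_K$,*
$$\mathcal R_N(\mathcal F)\sim\Big(\frac{(2s+D)R^2}{D}\Big)^{\frac D{2s+D}}\Big(\frac{sA\sigma^2}{(s+D)N}\Big)^{\frac{2s}{2s+D}}.$$
*Here $A\,\Gamma(1+D/2)$ equals $B_Kz^K$ for $\mathcal F_K$, and $B_Kz^{K-1}K^{-d/2}$ for $\mathcal F_{K,\mathrm{inv}}$.*

*(c) Along any sequence with $K_*\to\infty$,*
$$\mathcal R_N(\mathcal F)\sim R^2\Lambda_*^{-s},\qquad \Lambda_*=\min_{2\le k\le K}k\,\mathsf E\Big(\frac{dL_k}{2s+D_k}\Big).$$

For $G=\mathrm{SO}(3)$, part (b) contains Theorem 1 of [1], removes its smoothness condition and supplies its constant.

### 3.4 The value of each prior

Let $I_N=\mathcal R_N(\mathcal F_K)/\mathcal R_N(\mathcal F_{K,\mathrm{inv}})$, and write $x^+=\max\{x,0\}$.

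**Corollary 3 (Thresholds).** *Fix $s,R,\sigma>0$.*

*(a) Uniformly in $N,n,K$,*
$$I_N\asymp\exp\Big(\frac{2sd\,L_K^+}{(2s+dK)(2s+d(K-1))}\Big).$$
*Hence $I_N\to\infty$ if and only if $L_K/K^2\to+\infty$. If $K\ge\log N$, all four classes have risk of order $K_*^{-s}$.*

*(b) If $K_*\to\infty$ and $L_K^+/K^2\to\vartheta<\infty$, then $I_N\to e^{2s\vartheta/d}$.*

*(c) Let $n\to\infty$, $(\log N)/n\to\beta\in(0,\infty)$ and $K/n\to\kappa\in(0,1]$. Then, with or without invariance, $n^s\mathcal R_N(\mathcal F)\to R^2\mathsf e(\beta,\kappa)^{-s}$, where*
$$\mathsf e(\beta,\kappa)=\min\Big\{\sum_{j\ge1}p_j\gamma_j:\ (p_j)_{j\ge0}\text{ is a law with entropy}\ge\beta,\ p_0\ge1-\kappa\Big\}.$$
*Choose $t$ so that the law proportional to $(1,e^{-t\gamma_1},e^{-t\gamma_2},\dots)$ has entropy $\beta$. Then $\mathcal R_N(\mathcal F)/\mathcal R_N(\mathcal F_0)\to1$ if and only if $\kappa\ge\zeta(t)/(1+\zeta(t))$.*

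For example, take $K=n$. Invariance improves the exponent for each fixed $n$, but its gain diverges only if $n=o(\sqrt{\log N})$.

## 4 An Example on $\mathrm{SO}(3)^n$

The extra noise in (1) cannot be dropped. Take $\mathcal F_{K,\mathrm{inv}}$ with $K\ge3$, and let $n\to\infty$ with $N/\binom n2\to\varrho$. The smallest eigenvalues are $0,4,6$, with multiplicities $1$, $9\binom n2$ and $27\binom n3$.

Put $V=9(\sigma^2+r)/\varrho$. In $P((\sigma^2+r)/N)$, a mass $y$ spread evenly over eigenvalue $4$ contributes $yV/(y+V)+o(1)$. The higher eigenvalues contribute at most $7^{-s}(R^2-5^sy)$. Eigenvalue $6$ attains this in the limit, because its multiplicity is much larger than $N$.

For large $\varrho$ the optimal $y$ is interior for every $r\le R^2$. Optimizing and solving (1) gives
$$\mathcal R_N\to\frac{7^{-s}R^2+\omega\sigma^2}{1-\omega},\qquad \omega=\frac9\varrho\big(1-(5/7)^{s/2}\big)^2 .$$
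The ordinary Pinsker value $P(\sigma^2/N)$ converges to the numerator alone.

## 5 Discussion and Conclusion

**Main takeaway.** The additive dimension count of [1] holds on every compact connected Lie group and at every smoothness. For growing systems it must be applied at order $K_*$, with a prefactor $K_*^{-s}$. Invariance then loses its value at body-orders of about $\sqrt{\log N}$ at the latest, and truncation at about $\log N$.

**Limitations.** The design is Haar, and the estimators use the class parameters. The uniform error $\eta_N$ is logarithmic and is not claimed to be optimal. The kernel $T^\circ$ is defined variationally, although the estimator for Theorem 1(b) is explicit. For vanishing noise we determine the order of the risk, but not its constant.

## A Notation and Background

Constants $c,C$ never depend on $N,n,K$. In Appendices A–C and in the proof of Theorem 1(b), they depend only on $G$ and $s$. Elsewhere they may also depend on $R$ and $\sigma$. Further dependence is shown by a subscript.

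**Weyl's law.** We have $\nu(x):=\#\{j:\gamma_j\le x\}\sim zx^{d/2}/\Gamma(1+d/2)$. Hence $\nu(x)\asymp x^{d/2}$ for $x\ge\gamma_1$, and $\zeta(t)\le Ct^{-d/2}$ for all $t>0$.

**Gibbs laws.** For $x>\gamma_1$, the infimum defining $\mathsf S(x)$ is attained at the $t$ for which the law $e^{-t\gamma_j}/\zeta(t)$ has mean eigenvalue $x$. This law has entropy $\mathsf S(x)$, and $\mathsf S'(x)=t$. By Weyl's law its second moment is $O(x^2)$, and $tx\to d/2$ as $x\to\infty$. Consequently
$$x\mathsf S'(x)\ge c,\qquad e^{\mathsf S(x)}\asymp x^{d/2},\qquad \mathsf E(h)\asymp e^{2h^+/d}.\tag{3}$$
Moreover $\log\mathsf E$ is Lipschitz, is constant on $h\le0$, and has derivative tending to $2/d$ at infinity.

**Efron–Stein inequality.** Let $Z$ be a function of independent variables. Then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$, where $Z^{(i)}$ resamples variable $i$. Also $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ for any $Z_i$ not depending on variable $i$.

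**Lemma 4 (Constant diagonal).** *(i) If a finite-rank symmetric operator $T$ on $\mathcal H$ commutes with right translations, then $k_T(x,x)=\operatorname{tr}T$ for all $x$.*

*(ii) Let $V$ be a finite sum of eigenspaces of $\Delta$ in $\mathcal H$, with projection kernel $k_V$, and fix $f_0\in V$. Then $\tilde f=f_0+N^{-1}\sum_i(Y_i-f_0(X_i))k_V(\cdot,X_i)$ satisfies*
$$\mathbb E\|\tilde f-f\|^2\le\operatorname{dist}(f,V)^2+\frac{\dim V}N\big(\sigma^2+\|f-f_0\|^2\big).$$

*Proof.* Right translations preserve $\mathcal H$ and act transitively. So $k_T(x,x)$ is constant, and its integral is $\operatorname{tr}T$. In (ii), $\mathbb E\tilde f$ is the projection of $f$ on $V$. The variance bound follows from $\|k_V(\cdot,x)\|^2=k_V(x,x)=\dim V$. ∎

## B Counting Invariant Modes

Let $m_k(\Lambda)$ count the eigenvalues at most $\Lambda$ on $\mathcal W_S$ with $|S|=k$. Let $m_k^{\mathrm{inv}}(\Lambda)$ count those on its invariant part. Write $\ell_k$ for the count that belongs to $\mathcal F$, and put $k'=D_k/d$. Then
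$$\mathsf N(\Lambda):=\#\{j:\lambda_j\le\Lambda\}=1+\sum_kB_k\ell_k(\Lambda).$$
The tensor product structure gives $m_k(\Lambda)=0$ for $\Lambda<\gamma_1k$, and
$$\nu(\Lambda/k)^k\le m_k(\Lambda)\le e^{t\Lambda}\zeta(t)^k\qquad(t>0).\tag{4}$$

In any orthogonal representation of $G$, let $\Omega=-\sum_aJ_a^2$ be the Casimir operator, where the $J_a$ represent an orthonormal basis of the Lie algebra. Its kernel is the invariant subspace, since $G$ is connected. On function spaces, $G$ acts by simultaneous left translation. If $\Omega\preceq\omega_iI$ on $U_i$, the triangle inequality for $(\sum_a\|J_a\phi\|^2)^{1/2}$ gives
$$\Omega\preceq\Big(\sum_i\sqrt{\omega_i}\Big)^2I\quad\text{on }\bigotimes_iU_i.\tag{5}$$

**Lemma 5 (Invariance costs one body).** *For $k\ge2$,*
$$\tfrac14m_{k-1}(\Lambda/5)\le m_k^{\mathrm{inv}}(\Lambda)\le m_{k-1}(\Lambda).$$

*Proof.* **Step 1: Few vectors are invariant.** Let $E$ be a nonconstant Laplace eigenspace on $G$, and $U$ a finite-dimensional real representation. We claim
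$$\dim(U\otimes E)^G\le\tfrac12\dim(U\otimes E).\tag{6}$$
Each irreducible constituent $\pi$ of $E_{\mathbb C}$ is nontrivial, and $\dim(U_{\mathbb C}\otimes\pi)^G$ is the multiplicity of $\pi^*$ in $U_{\mathbb C}$. If $\dim\pi\ge2$, this is at most $\frac12\dim U$. If $\dim\pi=1$, connectedness gives $\pi\ne\pi^*$. These two occur equally often in $U_{\mathbb C}$, so the same bound holds. Summing over constituents proves (6).

**Step 2: Relative coordinates.** The map $\phi\mapsto\phi(g_1^{-1}g_2,\dots,g_1^{-1}g_k)$ is an isometry from $L^2(G^{k-1})$ onto the invariant functions on $G^k$. For $i\ge2$, the Laplacian in $g_i$ corresponds to the Laplacian in $g_1^{-1}g_i$. The Laplacian in $g_1$ corresponds to $\Omega$.

A joint eigenfunction lies in $\mathcal W_{\{1,\dots,k\}}$ exactly when all $k$ of its eigenvalues are positive. Thus $m_k^{\mathrm{inv}}$ counts eigenvectors with $\Omega>0$ in the blocks $E_2\otimes\dots\otimes E_k$, where each $E_i$ is a nonconstant eigenspace. If the eigenvalues of the $E_i$ sum to $\gamma$, then $\Delta$ acts on the block as $\gamma+\Omega$. This proves the upper bound.

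**Step 3: The average of $\Omega$.** The generators are skew-symmetric on each real space $E_i$, hence traceless. All cross terms in $\Omega$ therefore have trace zero, and the mean eigenvalue of $\Omega$ on the block is $\gamma$. At most a quarter of these eigenvalues exceed $4\gamma$, by Markov's inequality. At most half vanish, by (6). So at least a quarter satisfy $\Omega>0$ and $\gamma+\Omega\le5\gamma$. ∎

**Lemma 6 (Eigenvalue profile).** *For real $M>0$ let*
$$\lambda^\circ(M)=\min_kk\max\{1,(M/B_k)^{2/D_k}\}.$$
*Then $1+\lambda_M\asymp\lambda^\circ(M)$ for all integers $M\ge1$.*

*Proof.* For $M\le2$ we have $1\le\lambda^\circ(M)\le8$, which settles $M=1$. Let $M\ge2$. Lemma 5 and (4), the latter with $t=k'/\Lambda$, give
$$\ell_k(\Lambda)\le(C\Lambda/k)^{D_k/2},\qquad \ell_k(\Lambda)\ge(\Lambda/(Ck))^{D_k/2}\ \text{ if }\Lambda\ge Ck.\tag{7}$$
The minimizing level shows that $\mathsf N(C\lambda^\circ(M))\ge M$.

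Now take $\Lambda=\varepsilon\lambda^\circ(M)$ with $\varepsilon<\gamma_1$. A level with $B_k\ge M$ is empty, because $\Lambda\le\varepsilon k$. Every other level contributes at most $M(C\varepsilon)^{D_k/2}$. For small $\varepsilon$ these contributions sum to less than $M/2$, so $\mathsf N(\Lambda)<M$. ∎

**Lemma 7 (Sharp counts).** *For $x\ge\gamma_1$ we have $\ell_k(k'x)\le e^{k'\mathsf S(x)}$. For $\varepsilon\in(0,1)$, $k\ge k_0(\varepsilon)$ and all $x\ge\gamma_1$,*
$$\ell_k((1+\varepsilon)kx)\ge e^{k'\mathsf S(x)+c_\varepsilon k}.$$

*Proof.* The upper bound follows from (4) and Lemma 5. We prove the lower bound in three cases.

**No invariance.** Draw $k$ independent modes from the Gibbs law with mean $y=(1+\varepsilon/2)x$. Its parameter satisfies $ty\le C_\varepsilon$. By Chebyshev's inequality, with probability at least $1/2$ the total eigenvalue is within $Cy\sqrt k$ of $ky$. Each such outcome has probability at most $\exp(-k\mathsf S(y)+C_\varepsilon\sqrt k)$. Since $\mathsf S(y)\ge\mathsf S(x)+c\log(1+\varepsilon/2)$ by (3), the claim follows.

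**Invariance, $k=2j$.** Let $W$ be the part of $\mathcal W_{\{1,\dots,j\}}$ with eigenvalues at most $(1+\varepsilon)jx$. By (5), $\Omega\preceq2j^2xI$ on $W$. Let $n_\pi$ be the multiplicity of $\pi$ in $W_{\mathbb C}$. Since $W$ is real, Cauchy–Schwarz and the Peter–Weyl theorem give
$$\dim(W\otimes W)^G=\sum_\pi n_\pi^2\ge\frac{(\dim W)^2}{\sum_{n_\pi>0}(\dim\pi)^2}\ge\frac{(\dim W)^2}{1+\nu(2j^2x)}.$$
The numerator is at least $e^{k\mathsf S(x)+c_\varepsilon k}$, and the last denominator is at most $Ck^de^{\mathsf S(x)}$. All these invariant functions are counted by $m_k^{\mathrm{inv}}((1+\varepsilon)kx)$.

**Invariance, $k$ odd.** In relative coordinates, let $U$ be a joint eigenspace counted by $m_{k-1}^{\mathrm{inv}}(\Lambda)$. Let $E$ be an eigenspace on $G$ with eigenvalue in $(0,x]$. Applying (5) and (6) to each $U\otimes E$ gives
$$m_k^{\mathrm{inv}}\big(\Lambda+2\sqrt{\Lambda x}+2x\big)\ge\tfrac12\nu(x)\,m_{k-1}^{\mathrm{inv}}(\Lambda).$$
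Take $\Lambda=(1+\varepsilon/2)(k-1)x$, and use the even case together with $\nu(x)\ge ce^{\mathsf S(x)}$. ∎

## C Gaussian Lower Bounds

**Lemma 8 (From priors to minimax risk).** *Let $f\sim\mathcal N(0,T)$, with $T$ of finite rank on $\mathcal H$, and let $p=\Pr(f\notin\mathcal F)$. Then, for $\sigma\ge0$, the Bayes risk $b(T)$ satisfies*
$$\mathcal R_N(\mathcal F)\ge(1-2\sqrt{3p})\,b(T).$$
*Now let $\theta\in(0,1)$ and $a\ge a_M$. If $T$ gives variance $\tau=\theta R^2/(Ma)$ to each of the first $M$ eigenfunctions, then*
$$p\le\min\Big\{\theta,\frac2{(1-\theta)^2M}\Big\},\qquad b(T)\ge\tau\max\Big\{M-N,\ \frac{M\sigma^2}{\sigma^2+N\tau}\Big\}.$$

*Proof.* The posterior is Gaussian, with a covariance $Q$ that depends only on $X$. Let $W\sim\mathcal N(0,Q)$. By Anderson's inequality, a centered Gaussian gives a ball its largest mass when the ball is centered. Since $f$ is independent of $X$, every estimator satisfies
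$$\Pr(\|\hat f-f\|^2>y,\ f\in\mathcal F\mid X)\ge\big(\Pr(\|W\|^2>y\mid X)-p\big)^+ .$$
Also $\mathbb E[\|W\|^4\mid X]\le3(\operatorname{tr}Q)^2$. The integral of the right side over $y>0$ is therefore at least
$$\operatorname{tr}Q-\int_0^\infty\min\{p,\,3(\operatorname{tr}Q)^2y^{-2}\}\,dy=(1-2\sqrt{3p})\operatorname{tr}Q .$$
Averaging over $X$ proves the first claim.

The bounds on $p$ are Markov's and Chebyshev's inequalities. On the kernel of the design matrix $Q=\tau I$, so $\operatorname{tr}Q\ge\tau(M-N)$. For $\sigma>0$ we have $\mathbb EQ^{-1}=(\tau^{-1}+N\sigma^{-2})I$. The last bound follows because the trace of the inverse is convex. ∎

## D Dimension-Free Rates

**Proof of Theorem 1(b).** Put $\psi(M)=R^2\lambda^\circ(M)^{-s}$. This function is continuous and nonincreasing, and it is of order $R^2$ on $(0,2]$. Since $D_k\ge1$, it satisfies $\psi(M/y)\le y^{2s}\psi(M)$ for $y\ge1$. Define
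$$U=\sup_{M>0}\min\{\psi(M),\sigma^2M/N\},\qquad \Psi=\max\{U,\psi(N)\}.$$
Exchanging the supremum with the maximum over levels gives
$$U=\max_kR^2k^{-s}\min\big\{1,(\sigma^2k^sB_k/(R^2N))^{\alpha_k}\big\}.$$
So $\Psi$ is within a factor $2$ of the right side of (2).

*Lower bound.* Apply Lemma 8 with $\theta=1/48$ and $a=a_M$. By Lemma 6, $\mathcal R_N\ge c\min\{\psi(M),\sigma^2M/N\}$ for every integer $M\ge1$. Rounding up extends this to real $M>0$. The choice $M=2N$ also gives $\mathcal R_N\ge c\psi(N)$.

*Upper bound.* Let $M_0$ be the smaller of $N$ and the solution of $\psi(M)=\sigma^2M/N$, with $M_0=N$ if $\sigma=0$. Then $\psi(M_0)\le\Psi$ and $\sigma^2M_0/N\le\Psi$.

Let $V(y)$ be spanned by the eigenfunctions with eigenvalue strictly below $\lambda_{\lfloor y\rfloor+1}$. Then $\dim V(y)\le y$, and $\operatorname{dist}(f,V(y))^2\le C\psi(y)$ for $f\in\mathcal F$.

Set $J=\lfloor\log_2N\rfloor$, $\varepsilon=4^{-s-1}$ and $f_{J+1}=0$. For $j=J,\dots,1$, obtain $f_j$ from $f_{j+1}$ by Lemma 4(ii), using $\lfloor2^{-j}N\rfloor$ fresh observations and the space $V(\varepsilon2^{-j}M_0)$. These spaces are nested. At each stage the ratio of dimension to sample size is at most $2\varepsilon M_0/N$. Hence $e_j=\mathbb E\|f_j-f\|^2$ satisfies
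$$e_j\le C4^{sj}\Psi+2\varepsilon e_{j+1},\qquad\text{so}\qquad 4^{-sj}e_j\le C\Psi+\tfrac12\,4^{-s(j+1)}e_{j+1}.$$
Finally $4^{-s(J+1)}e_{J+1}\le R^2N^{-2s}\le C\psi(N)$. Therefore $e_1\le C\Psi$. ∎

**Proof of Theorem 2(a).** Since $\alpha_k\le C/k$, we have $(\sigma^2k^s/R^2)^{\alpha_k}\asymp1$. So level $k$ of (2) has order
$$w_k=k^{-s}e^{-\alpha_kL_k^+}.$$
The identity $B_j\binom{n-j}{k-j}=B_k\binom kj$ gives
$$L_j\ge L_k-k\log2\qquad(j\le k).\tag{8}$$
In particular $w_1\le Cw_2$ when level $1$ is present.

If $k>K_*$, then $L_{K_*}\le K_*$, and so $w_k\le K_*^{-s}\le Cw_{K_*}$.

If $2\le k<K_*$, then $L_{K_*-1}>K_*-1$. Hence (8) gives both $L_k\ge cK_*$ and $L_k\ge L_{K_*}^+-K_*$. Also $\alpha_k-\alpha_{K_*}\ge c(K_*-k)/(kK_*)$. It follows that $\alpha_kL_k\ge\alpha_{K_*}L_{K_*}^++cK_*/k-C$, and thus
$$w_k\le C(K_*/k)^se^{-cK_*/k}\,w_{K_*}.\tag{9}$$
Therefore $\max_kw_k\asymp w_{K_*}$. ∎

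## E Exact Risk

The spectral projections of $\Delta$ and the projections on the $\mathcal W_S$ are strong limits of linear combinations of right translations. Every admissible $T$ therefore commutes with them. The part of $T$ above eigenvalue $\Lambda$ has trace at most $R^2(1+\Lambda)^{-s}$. So the admissible set is convex and compact in trace norm, and its finite-rank elements are dense.

**Lemma 9 (Saddle point).** *The function $b$ is continuous on the admissible set, and $\sup_{f\in\mathcal F}\mathbb E\|\hat f_{T^\circ}-f\|^2\le b(T^\circ)$.*

*Proof.* Lemma 4(i), Cauchy–Schwarz and truncation give $\sup|k_T-k_{T'}|\le\operatorname{tr}|T-T'|$. Hence the $L^2$-valued coefficient of each $Y_i$ in $\hat f_T$ is bounded and continuous in $T$, uniformly in $X$. The risk of $\hat f_T$ at $f$ thus has the form $\langle f,\mathsf B_Tf\rangle+c_T$, with $\mathsf B_T$ and $c_T$ norm-continuous in $T$.

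Put $\rho(T,T')=\operatorname{tr}(\mathsf B_TT')+c_T$. Optimality of the posterior mean gives $b(T')=\rho(T',T')\le\rho(T,T')$. For admissible $T'$, let $T_\varepsilon=(1-\varepsilon)T^\circ+\varepsilon T'$. Then
$$b(T^\circ)\ge b(T_\varepsilon)\ge(1-\varepsilon)b(T^\circ)+\varepsilon\rho(T_\varepsilon,T').$$
Hence $\rho(T_\varepsilon,T')\le b(T^\circ)$, and letting $\varepsilon\to0$ gives $\rho(T^\circ,T')\le b(T^\circ)$.

Given $f\in\mathcal F$, let $T'$ be the average of $f\otimes f$ over right translations and permutations. This operator is admissible. The risk of $\hat f_{T^\circ}$ is constant on the orbit of $f$, so it equals $\rho(T^\circ,T')$. ∎

**Proposition 10 (Self-consistency).** *Let $T\ne0$ be admissible of finite rank, with eigenvalues $\tau_j$. Put $b=b(T)$ and $v=(\sigma^2+b)/N$. Then, as $N\to\infty$, uniformly in $T,n,K$,*
$$b=(1+O(\eta_N))\sum_j\frac{v\tau_j}{v+\tau_j}.$$

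*Proof.* Work on the range of $T$, in an orthonormal eigenbasis adapted to the $\mathcal W_S$. Let $\phi_i$ be the vector of basis functions evaluated at $X_i$. Then $b=\mathbb E\operatorname{tr}Q$, where
$$Q=\Big(T^{-1}+\sigma^{-2}\sum_i\phi_i\phi_i^\top\Big)^{-1}.$$
Let $Q_-$ omit the last observation, and put $\phi=\phi_N$ and $q=\phi^\top Q_-\phi$. By Lemma 4(i), $0\le q\le\operatorname{tr}T\le R^2$.

**Step 1: Removing one observation.** The Sherman–Morrison formula gives
$$\frac{Q\phi}{\sigma^2}=\frac{Q_-\phi}{\sigma^2+q},\qquad \operatorname{tr}(Q_--Q)=\frac{|Q_-\phi|^2}{\sigma^2+q}.$$
Moreover $\sigma^{-2}\sum_i|Q\phi_i|^2=\operatorname{tr}(Q-QT^{-1}Q)\le\operatorname{tr}Q$. Exchangeability, $q\le R^2$ and $\mathbb E\phi\phi^\top=I$ now yield
$$\mathbb E\frac{|Q_-\phi|^2}{(\sigma^2+q)^2}\le\frac b{N\sigma^2},\qquad \mathbb E\operatorname{tr}(Q_--Q)\le\frac{Cb}N,\qquad \mathbb E\operatorname{tr}Q_-^2\le\frac{Cb}N.\tag{10}$$

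**Step 2: Resolvent identity.** Let $\bar Q=(T^{-1}+v^{-1}I)^{-1}$. Its trace $\bar b$ is the sum in the statement. Take expected traces in $\bar Q-Q=\bar Q(Q^{-1}-\bar Q^{-1})Q$. Using $\mathbb E\langle Q_-\phi,\bar Q\phi\rangle=\mathbb E\operatorname{tr}(\bar QQ_-)$, we obtain
$$\bar b-b=\frac1v\,\mathbb E\frac{\langle Q_-\phi,\bar Q\phi\rangle(b-q)}{\sigma^2+q}+\frac1v\,\mathbb E\operatorname{tr}\big(\bar Q(Q_--Q)\big).$$
Here $\bar Q\preceq vI$, and Lemma 4(i) gives $|\bar Q\phi|^2=\operatorname{tr}\bar Q^2\le v\bar b$. By Cauchy–Schwarz and (10),
$$|\bar b-b|\le\sigma^{-2}\sqrt{b\bar b\;\mathbb E(q-b)^2}+Cb/N .$$
It remains to prove that $\mathbb E(q-b)^2\le C\eta_N^2$.

**Step 3: The case $n\le(\log N)^{s+2}$.** Take $t=1+\gamma_1^{-1}\log n$ and $\Lambda=(\log N)/(2t)$. Then $n\zeta(t)\le\zeta(1)$, so
$$\mathsf N(\Lambda)\le e^{t\Lambda}(1+\zeta(t))^n\le C\sqrt N .$$
The Bayes risk is at most the prior average of the bound in Lemma 4(ii) with $f_0=0$. Hence $b\le C\Lambda^{-s}+CN^{-1/2}\le C\eta_N^2$. By (10), $\mathbb E(q-b)^2\le R^2(\mathbb Eq+b)\le Cb$, which settles this case.

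**Step 4: Concentration in the fresh point.** Condition on $Q_-$. Write $q=u^\top Fu$, where $u=T^{1/2}\phi$ and $0\preceq F\preceq I$. Split $u$ into blocks $u_S$ according to the $\mathcal W_S$. The block $u_S$ depends only on the bodies in $S$. Its norm is deterministic by Lemma 4(i), and depends only on $|S|$ by permutation symmetry.

Let $\tilde u$ keep the blocks with $|S|\le L$, and put $\tilde q=\tilde u^\top F\tilde u$. Since $\Delta\succeq\gamma_1|S|$ on $\mathcal W_S$, we have $|u-\tilde u|^2\le CL^{-s}$. Hence $(q-\tilde q)^2\le CL^{-s}$.

Let $\Pi_l$ project on the retained blocks that contain body $l$. Then $\sum_l\Pi_l\preceq LI$, and by symmetry $|\Pi_l\tilde u|^2\le LR^2/n$. Resampling body $l$ changes $\tilde u$ by a vector $\delta_l$ in the range of $\Pi_l$, with $|\delta_l|^2\le4LR^2/n$. The squared changes in $\tilde q$ therefore sum to at most
$$\sum_l\big(8|\delta_l|^2|\Pi_lF\tilde u|^2+2|\delta_l|^4\big)\le64L^2R^4/n .$$
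Apply Efron–Stein with $L=n^{1/(s+2)}$. Since $\mathbb E[q\mid Q_-]=\operatorname{tr}Q_-$, this gives
$$\mathbb E(q-\operatorname{tr}Q_-)^2\le Cn^{-s/(s+2)}.$$
For $n>(\log N)^{s+2}$, the right side is at most $C\eta_N^2$.

**Step 5: Concentration of the trace.** Let $\delta=N^{-1/2}$, and let $Z(Q)$ be the sum of the eigenvalues of $Q$, each capped at $\delta$. The eigenvalues of $Q$ and $Q_-$ interlace, so
$$0\le Z(Q_-)-Z(Q)\le\min\{\delta,\operatorname{tr}(Q_--Q)\}.$$
Efron–Stein and (10) give $\operatorname{Var}Z(Q)\le C\delta$. Also
$$0\le\operatorname{tr}Q-Z(Q)\le\min\{R^2,\delta^{-1}\operatorname{tr}Q_-^2\},$$
so this difference has second moment at most $C/(N\delta)$. Thus $\operatorname{Var}\operatorname{tr}Q\le CN^{-1/2}$.

Finally, (10) gives $\mathbb E(\operatorname{tr}(Q_--Q))^2\le C/N$. Hence $\mathbb E(\operatorname{tr}Q_--b)^2\le CN^{-1/2}$. Together with Step 4, this settles the case $n>(\log N)^{s+2}$. ∎

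**Lemma 11 (Stability).** *Let $g:(0,\infty)\to(0,R^2]$ be concave. The equation $r=g((\sigma^2+r)/N)$ has a unique positive solution. If $0<b\le R^2$ and $b=\theta g((\sigma^2+b)/N)$, then*
$$-(1+R^2/\sigma^2)(1-\theta)^+\le b/r-1\le(1+R^2/\sigma^2)(\theta-1)^+ .$$

*Proof.* A solution exists by continuity. With $v=(\sigma^2+r)/N$, the equation reads $r/(\sigma^2+r)=g(v)/(Nv)$. The left side increases strictly in $r$ and the right side does not increase, so the solution is unique.

If $b\ge r$, the same monotonicity gives $b/(\sigma^2+b)\le\theta r/(\sigma^2+r)$. This rearranges to $\sigma^2(b-r)\le(\theta-1)r(\sigma^2+b)$. If $b\le r$, both inequalities reverse. ∎

The lemma applies to $P$, which is concave because $v\tau/(v+\tau)$ is jointly concave.

**Proof of Theorem 1(a).** We may assume that $N$ is large, since $r_N\ge c/N$ and $b(T^\circ)\le R^2$.

*Upper bound.* For finite-rank admissible $T$, Proposition 10 gives
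$$b(T)\le(1+C\eta_N)\,P\big((\sigma^2+b(T))/N\big).$$
Lemma 11 with $g=P$ gives $b(T)\le(1+C\eta_N)r_N$. By continuity this holds for $T^\circ$, and Lemma 9 finishes the argument.

*Lower bound.* Put $v=(\sigma^2+r_N)/N$. The Lagrange conditions show that $P(v)$ is attained at
$$\tau_j^*=v(y_j^{-1}-1)^+,\qquad y_j=\chi\sqrt{a_j},$$
where $\chi>0$ is fixed by the first of the identities
$$R^2=v\chi^{-2}\sum_jy_j(1-y_j)^+,\qquad P(v)=v\sum_j(1-y_j)^+.\tag{11}$$
The corresponding operator $T^*$ is a function of $\Delta$. It is admissible and has finite rank.

We claim that $\max_ja_j\tau_j^*\le v\chi^{-2}\le CN^{-c}$. The first inequality is immediate, and so is the second if $\chi\ge N^{-1/4}$. Suppose $\chi<N^{-1/4}$. The functions of $g_1^{-1}g_2$ supply the eigenvalues $2\gamma_j$ in $\mathcal H$. By Weyl's law, at least $c\chi^{-d/s}$ of the $y_j$ then lie in $[1/4,1/2]$. So (11) gives $v\chi^{-2}\le C\chi^{d/s}\le CN^{-d/(4s)}$, proving the claim.

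Use the prior with covariance $T=(1-\eta_N)T^*$. By Chebyshev's inequality, $\Pr(f\notin\mathcal F)\le CN^{-c}\eta_N^{-2}\le C\eta_N^2$. The function $g(y)=\sum_jy\tau_j^*/(y+\tau_j^*)$ has solution $r_N$ in Lemma 11. Proposition 10 gives
$$b(T)\ge(1-C\eta_N)\,g\big((\sigma^2+b(T))/N\big).$$
Hence $b(T)\ge(1-C\eta_N)r_N$, and Lemma 8 completes the proof. ∎

## F Closed Forms and Thresholds

**Proof of Theorem 2(b).** Let $p_t$ be the heat kernel of $G$ with respect to normalized Haar measure. The trace of $e^{-t\Delta}$ on $\mathcal W_S$, $|S|=k$, is $\zeta(t)^k\sim z^kt^{-dk/2}$ as $t\to0$. Averaging over left translations shows that the trace on the invariant part is $\int_G(p_t(h)-1)^k\,dh$.

We use the standard small-time estimates
$$p_t(h)\le Ct^{-d/2}e^{-\operatorname{dist}(h,1)^2/(Ct)}\quad(t\le1),\qquad t^{d/2}p_t(\exp(\sqrt t\,y))\to ze^{-|y|^2/4}.$$
Dominated convergence gives $\int p_t^j\sim z^{j-1}j^{-d/2}t^{-d(j-1)/2}$ for $j\ge1$. The top level thus dominates, and the trace on $\mathcal H$ is asymptotic to $A\Gamma(1+D/2)t^{-D/2}$. Karamata's Tauberian theorem gives $\mathsf N(\Lambda)\sim A\Lambda^{D/2}$.

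As $v\to0$, the identities (11) therefore become
$$P(v)\sim\frac{s}{s+D}\,vA\chi^{-D/s},\qquad R^2\chi^2\sim\frac D{2s+D}\,P(v).$$
In particular $r_N\to0$, so $v\sim\sigma^2/N$ in (1). Eliminate $\chi$ and apply Theorem 1(a). ∎

**Proof of Theorem 2(c).** Put $h_k=dL_k/(2s+D_k)$ and $x_k=\mathsf E(h_k)$. Then $L_k=(k'+2s/d)h_k$, and $(kx_k)^{-s}\asymp w_k$ by (3). By (9), every minimizing level satisfies $k\ge cK_*$, and $x_k/\Lambda_*\to\infty$ for each fixed $k\ge2$. In particular $\Lambda_*\to\infty$. Fix $\varepsilon\in(0,1)$.

*Upper bound.* Apply Lemma 4(ii) with $f_0=0$ and cutoff $\Lambda=(1-\varepsilon)\Lambda_*$. The squared bias is at most $R^2\Lambda^{-s}$. It suffices to show that $\Lambda_*^s\mathsf N(\Lambda)/N\to0$.

For each fixed $k\ge2$, eventually $L_k>0$. Then (3) and (7) give
$$\frac{\Lambda_*^sB_k\ell_k(\Lambda)}N\le C_k\frac{B_k\Lambda_*^{s+D_k/2}}N\le C_k(\Lambda_*/x_k)^{s+D_k/2}\to0 .$$
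The constant and level $1$ contain at most $CB_2\Lambda^{D_2/2}$ modes, so they are negligible too.

Now let $k\ge k_0(\varepsilon)$ be a nonempty level. Then $\gamma_1k\le\Lambda\le k'(1-\varepsilon/2)x_k$. So $x_k>\gamma_1$ and $\mathsf S(x_k)=h_k$. Lemma 7 and (3) give
$$\frac{B_k\ell_k(\Lambda)}N\le e^{k'h_k-c_\varepsilon k-L_k}\le Cx_k^{-s}e^{-c_\varepsilon k}\le C\Lambda_*^{-s}k^se^{-c_\varepsilon k}.$$
Dominated convergence over $k$ proves the claim.

*Lower bound.* Let $k$ be a minimizing level, $\Lambda=(1+\varepsilon)\Lambda_*$ and $M=\mathsf N(\Lambda)$. Since $\mathsf S(x_k)\ge h_k$, Lemma 7 gives
$$M\ge B_ke^{k'\mathsf S(x_k)+c_\varepsilon k}\ge Ne^{-(2s/d)\mathsf S(x_k)+c_\varepsilon k}\ge cN\Lambda_*^{-s}e^{c_\varepsilon k}.$$
Apply Lemma 8 with $a=(1+\Lambda)^s$ and $\theta=1-\varepsilon$. Then $M\to\infty$ and $N\tau\to0$, so
$$\mathcal R_N\ge(1-\varepsilon-o(1))R^2(1+\Lambda)^{-s}.$$
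Letting $\varepsilon\to0$ in both bounds finishes the proof. ∎

**Proof of Corollary 3.** (a) Divide the two rates in Theorem 2(a). If $K_*=K$, this is the stated formula. If $K_*<K$, then $L_{K_*}\le K_*$, and $L_K\le2K$ by (8). Both sides are then of order one.

If $K\ge\log N$, then $L_K\le K$. So $K_*$ is unchanged when $K$ is replaced by $n$, and $L_{K_*}\le K_*$. All four rates are then of order $K_*^{-s}$.

(b) Mark the quantities of the invariant class by a superscript. The ratio $\Lambda_*^{\mathrm{inv}}/\Lambda_*$ lies between the values of $x_k^{\mathrm{inv}}/x_k$ at the two minimizing levels. Let $k$ be either level. We know that $k\ge cK_*$. Comparing level $k$ with level $K_*$ and using (3) gives
$$L_k^+/k\le(1+o(1))L_{K_*}^+/K_*+C.\tag{12}$$

If $\vartheta=0$, then $L_{K_*}^+=o(K_*^2)$, so $L_k^+/k^2\to0$. If $\vartheta>0$, then eventually $K_*=K$. In that case (8) and (12) force $k\sim K$ and $L_k\sim L_K$, so $h_k\to\infty$. In both cases
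$$(h_k^{\mathrm{inv}})^+-h_k^+=(1+o(1))L_k^+/k^2\to\vartheta .$$
The properties of $\log\mathsf E$ in Appendix A give $x_k^{\mathrm{inv}}/x_k\to e^{2\vartheta/d}$. Now apply Theorem 2(c).

(c) Let $\mathsf h$ be the binary entropy function. Then $\log B_k=n\mathsf h(k/n)+O(\log n)$, uniformly in $k$. Hence $K_*/n$ is bounded below, and so is $k/n$ at every minimizing level. It follows that
$$\frac{\Lambda_*}n\to\min_{0<y\le\kappa}y\,\mathsf E\Big(\frac{\beta-\mathsf h(y)}y\Big).$$
The minimum is attained, because the function is continuous and diverges at $0$.

By Gibbs' inequality, $\mathsf E(h)$ is the least mean eigenvalue of a law on $\{1,2,\dots\}$ with entropy at least $h$. The chain rule for entropy, with $y=1-p_0$, identifies the minimum above as $\mathsf e(\beta,\kappa)$. Theorem 2(c) gives the limit of the risk.

Finally, every law on $\{0,1,\dots\}$ has entropy at most $t\sum_{j\ge1}p_j\gamma_j+\log(1+\zeta(t))$. Equality holds only for the Gibbs law in the statement. That law is therefore the unique minimizer for $\kappa=1$, and it has $1-p_0=\zeta(t)/(1+\zeta(t))$. Hence $\mathsf e(\beta,\kappa)=\mathsf e(\beta,1)$ exactly when $\kappa\ge\zeta(t)/(1+\zeta(t))$. ∎
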